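# Self-Normalized Taggers Are Two-Pass MEMMs, but Self-Normalized Grammars Can Generate Inherently Ambiguous Languages

Claude

*Autonomous unpublished manuscript*

Call a weighted grammar or automaton *self-normalized* if the scores of the analyses of each of its sentences sum to one. This paper asks whether such a model can always be run as a sequence of locally normalized decisions. For finite-state models it can. Every self-normalized tagger is a right-to-left maximum-entropy Markov model (MEMM) followed by a left-to-right one, so any finite stack of MEMMs collapses to two passes. Such a stack represents the conditional distribution of a hidden Markov model (HMM) if and only if the HMM's sentence probabilities are computed by some unambiguous weighted automaton. For weighted context-free grammars (WCFGs) the analogous statement fails. We construct an inherently ambiguous language with a grammar in which every sentence has exactly two parse trees. Self-normalized WCFGs therefore generate strictly more languages than unambiguous grammars, even unambiguous grammars assisted by a stack of randomized taggers.

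## Introduction

A statistical parser or tagger can obtain its probabilities in two ways. It can make a series of decisions, each drawn from its own small distribution. Or it can score whole analyses and divide by the total.

For joint distributions the choice does not affect expressive power. A WCFG whose scores sum to one over all trees can be reweighted so that the rules for each nonterminal sum to one (Chi 1999; Abney, McAllester, and Pereira 1999). Smith and Johnson (2007) showed that probabilistic context-free grammars (PCFGs) also capture every conditional distribution of trees given sentences that a WCFG defines.

Their PCFG is still a joint model, however. To obtain a conditional probability from it, one divides by the total score $Z_x$ of the sentence $x$. The only model in their paper that avoids this division is the MEMM (McCallum, Freitag, and Pereira 2000), which they proved weaker than the HMM under any finite amount of lookahead.

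This suggests a conditional version of Chi's question. Suppose a model needs no division, because $Z_x=1$ for every sentence in its language. *Is that always because the model is a series of local random decisions in disguise?*

We answer the question for both families that Smith and Johnson studied. For finite-state models the answer is yes, with one pass in each direction (Theorem 1). This is a probabilistic form of the decomposition theorem of Elgot and Mezei (1965). We use it to determine exactly which HMMs can be represented by MEMMs that make any finite number of passes (Theorem 2). For context-free models the answer is no, and the failure already shows in the set of sentences generated (Theorem 3).

## 1. Weighted Taggers

Let $\Sigma$ be a finite set of words and $\Gamma$ a finite set of labels. A *weighted tagger* with $d$ states consists of a row vector $u$, a column vector $v$, and $d\times d$ matrices $T_{a,\ell}$ for $a\in\Sigma$ and $\ell\in\Gamma$. All entries are nonnegative reals. The *score* of a labeling $y\in\Gamma^n$ of $x\in\Sigma^n$ is

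$$s(x,y)=u\,T_{x_1,y_1}\cdots T_{x_n,y_n}\,v. \tag{1}$$

Write $M_a=\sum_\ell T_{a,\ell}$ and $M_x=M_{x_1}\cdots M_{x_n}$. The total score of $x$ is $Z_x=uM_xv$. The tagger's *language* is the regular set $\{x: Z_x>0\}$, on which it defines

$$\mathrm P(y\mid x)=s(x,y)/Z_x .$$

The tagger is *self-normalized* if $Z_x\in\{0,1\}$ for all $x$. We use the same term for a WCFG, where rule weights are positive and $Z_x$ is the sum of the scores of the parse trees of $x$.

A *Mealy Markov random field* (MRF) is a tagger whose labels are its states: $u$ is a unit vector, and $T_{a,j}$ is zero outside column $j$. This class includes HMMs and chain-structured conditional random fields (CRFs) with the same features. For an HMM, $Z_x$ is the probability of $x$.

### 1.1 Stacks of MEMMs

A *stack* is a finite sequence of MEMMs, called *layers*, that are run one after another. Each layer has a finite set of states, an initial state, and a direction, forward or backward. A layer draws its state at position $t$ from a distribution conditioned on three things:

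- its own preceding state, at $t-1$ for a forward layer and at $t+1$ for a backward layer;
- the word $x_t$;
- the states of all earlier layers at position $t$.

The label $y_t$ is a function of the last layer's state at $t$. A stack *represents* a tagger if the two define the same $\mathrm P(y\mid x)$ for every $x$ in the tagger's language.

An MEMM with finite lookahead is a two-layer stack in which a deterministic backward layer stores the next few words.

**Lemma 1**
For every stack there is a tagger whose score $s(x,y)$ is the stack's probability of $y$ given $x$. In particular, $Z_x=1$ for all $x$.

**Proof 1**
For $0\le t\le n$, let $c_t$ list the states of the forward layers at position $t$ and of the backward layers at position $t+1$. Positions $0$ and $n+1$ hold the initial states. The product of the probabilities of all draws at position $t$ is a function of $(c_{t-1},x_t,c_t)$, and so is $y_t$.

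Let $T_{a,\ell}(c,c')$ be this product if the resulting label is $\ell$, and zero otherwise. Let $u(c)$ indicate that the forward components of $c$ are initial, and let $v(c)$ indicate that the backward components are. Equation 1 then sums the probabilities of the runs that produce $y$. ■

## 2. Self-Normalization and Local Normalization

The usual way to sample from a tagger is to compute the backward vectors $M_{x_{t+1}\cdots x_n}v$ and then use them to guide a forward pass. This procedure is not finite-state, because there may be infinitely many backward vectors. No deterministic finite-state summary can replace them, even for a self-normalized tagger.

**Example 1**
Let $\Sigma=\Gamma=\{0,1\}$. A single backward layer starts in state $0$. At each position it copies the word with probability $1/2$, and otherwise keeps its state. Its states are the labels.

Here $\mathrm P(y_1=1\mid x)=\sum_t2^{-t}x_t$, which takes infinitely many values. A deterministic backward layer followed by a forward layer allows only finitely many.

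Our construction uses a *random* vector, drawn from a finite set, whose expectation is the backward vector. Self-normalization is what lets the forward pass use this vector without bias.

**Theorem 1**
Every self-normalized tagger is represented by a backward layer followed by a forward layer. If the tagger has $d$ states and language $\Sigma^*$, the layers need at most $4^d$ and $d|\Gamma|+1$ states, respectively.

**Proof 2**
If the language is not $\Sigma^*$, adjoin a deterministic automaton for its complement, with unit weights and a fixed label. We may thus assume $Z_x=1$ for all $x$. Delete every state $i$ such that $(uM_w)(i)=0$ for all $w$; this changes no score. Define

$$Q=\{b\in\mathbb R^d_{\ge0} : uM_wb=1\text{ for all }w\in\Sigma^*\}.$$

This set is the intersection of an affine subspace with the nonnegative orthant. It is bounded, because every coordinate has a positive coefficient in one of the equations. Hence $Q$ is a polytope. Self-normalization gives $v\in Q$. Since $uM_w(M_ab)=uM_{wa}b$, we also have $M_aQ\subseteq Q$ for every $a$.

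If two distinct points of $Q$ have the same support, each can be moved in both directions along the line joining them without leaving $Q$. So the vertices of $Q$ have distinct nonempty supports. Let $V$ consist of the vertices together with $v$, so that $|V|\le2^d$. For each $b\in V$ and $a\in\Sigma$, choose a probability distribution $q(\cdot\mid b,a)$ on $V$ with

$$\sum_{b'\in V}q(b'\mid b,a)\,b'=M_ab. \tag{2}$$

The backward layer sets $b_n=v$ and draws $b_{t-1}$ from $q(\cdot\mid b_t,x_t)$ for $t=n,\dots,1$. Its state at position $t$ is the pair $(b_{t-1},b_t)$, and its initial state is $(v,v)$.

The forward layer has state $(y_t,i_t)$ at position $t$. As part of its first step it draws $i_0$ with probability $u(i_0)b_0(i_0)$. These probabilities sum to one because $b_0\in Q$. At position $t$ it draws $(y_t,i_t)$ with probability

$$\frac{T_{x_t,y_t}(i_{t-1},i_t)\;b_t(i_t)}{(M_{x_t}b_t)(i_{t-1})}. \tag{3}$$

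On any run of positive probability, $b_{t-1}(i_{t-1})>0$ and $q(b_{t-1}\mid b_t,x_t)>0$. The denominator is then positive by Equation 2, and Equation 3 defines a distribution. Contexts that cannot occur receive arbitrary distributions.

Fix $x$ and $y$, and let $\gamma_t=uT_{x_1,y_1}\cdots T_{x_t,y_t}$. We claim that

$$\Pr(y_1,\dots,y_t,\ i_t=j\mid b_t,\dots,b_n)=\gamma_t(j)\,b_t(j). \tag{4}$$

For $t=0$ this is the definition of $i_0$. Suppose it holds for $t-1$. Averaging over $b_{t-1}$ and using Equation 2 gives

$$\Pr(y_1,\dots,y_{t-1},\ i_{t-1}=i\mid b_t,\dots,b_n)=\gamma_{t-1}(i)\,(M_{x_t}b_t)(i).$$

The last factor cancels the denominator of Equation 3, and summing over $i$ gives Equation 4. Finally, take $t=n$ and sum over $j$. The stack produces $y$ with probability $\gamma_nv=s(x,y)$. ■

**Corollary 1**
Every stack defines the same conditional distributions as some stack of two layers.

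**Proof 3**
Apply Lemma 1 and then Theorem 1. ■

The exponential growth of the backward layer cannot be avoided. Let the words be the indices $1,\dots,k$ and the bit vectors of length $k$. Label an index with the bit it selects from the next word if that word is a vector, and use label $0$ everywhere else. A tagger with $O(k)$ states does this by guessing the bit and checking it. In the two-layer form, the first label of a two-word sentence depends on $x_2$ only through the backward state at position 2. Distinct vectors cannot share such a state, so $2^k$ states are needed.

## 3. HMMs and Conditional Random Fields

We next ask which Mealy MRFs are represented by stacks. The answer depends only on the function $x\mapsto Z_x$, and not on how $Z_x$ is divided among paths.

A weighted automaton is *unambiguous* if each string has at most one accepting path. A function $f:\Sigma^*\to\mathbb R$ is *rational* if some automaton with real weights computes it. We use two known results.

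1. A function $f$ is rational if and only if the matrix with entries $f(ww')$, indexed by $w,w'\in\Sigma^*$, has finite rank (see Berstel and Reutenauer 2011, Chapter 2).
2. Let $f^\dagger(x)=1/f(x)$ where $f(x)\neq0$, and $f^\dagger(x)=0$ elsewhere. If $f$ and $f^\dagger$ are both rational over a field, then $f$ is computed by an unambiguous weighted automaton over that field (Bell and Smertnig 2021, Theorem 1.2).

**Theorem 2**
A Mealy MRF is represented by a stack if and only if $x\mapsto Z_x$ is computed by an unambiguous weighted automaton.

**Proof 4**
Suppose such an automaton exists. Each nonzero $Z_x$ is a single product of its weights. Replacing every nonzero weight by the reciprocal of its absolute value therefore gives a nonnegative automaton for $Z^\dagger$. The product of this automaton with the MRF is a self-normalized tagger with scores $s(x,y)/Z_x$, and Theorem 1 applies.

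Conversely, suppose a stack represents an MRF with $d$ states. Let $D$ be the number of states of the tagger that Lemma 1 builds from the stack. For each label $i$, consider the matrix

$$F_i(w,w')=\Pr\nolimits_{\text{stack}}(y_{|w|}=i\mid ww'),\qquad w\in\Sigma^+,\ w'\in\Sigma^*.$$

Splitting Equation 1 after position $|w|$ shows that $F_i$ has rank at most $D$. Let $\alpha_w=uM_w$ and $\beta_{w'}=M_{w'}v$ be the forward and backward vectors of the MRF. Whenever $Z_{ww'}>0$,

$$F_i(w,w')=\frac{\alpha_w(i)\,\beta_{w'}(i)}{Z_{ww'}}. \tag{5}$$

Group the rows by the support of $\alpha_w$ and the columns by the support of $\beta_{w'}$. This divides the matrix $(Z^\dagger_{ww'})$ into at most $4^d$ blocks. A block whose two supports are disjoint is zero. If the supports share a state $i$, Equation 5 shows that the block is a submatrix of $F_i$ with its rows and columns rescaled.

Counting the row of the empty string, the whole matrix has rank at most $4^dD+1$. So $Z^\dagger$ is rational, and the result of Bell and Smertnig completes the proof. ■

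When the weights are rational numbers, the rank above is the same over $\mathbb Q$ as over $\mathbb R$, so the unambiguous automaton can be taken over $\mathbb Q$. Whether such an automaton exists is decidable (Bell and Smertnig 2023, Theorem 1). Hence so is representability by a stack.

An HMM that labels all of $\mathrm a^m\mathrm b$ with 1s and all of $\mathrm a^m\mathrm c$ with 2s defeats every finite lookahead, but a stack represents it. The next model defeats every stack.

**Example 2**

$$u=(1,0),\qquad M_{\mathrm a}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad v=(1,1)^\top$$

This model chooses uniformly where, if anywhere, to switch from state 1 to state 2. Its totals are $Z_{\mathrm a^n}=n+1$. The nonzero values of an unambiguous automaton lie in a finitely generated multiplicative group, and no such group contains all the primes.

### 3.1 Models without forbidden transitions

In a log-linear model every transition usually has positive weight. The criterion then reduces to the requirement that $Z$ be an $n$-gram model.

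**Corollary 2**
Consider a Mealy MRF with $d$ states in which $v$ and all the $M_a$ are strictly positive. It is represented by a stack if and only if

$$Z_{pwp'}\,Z_w=Z_{pw}\,Z_{wp'}\qquad\text{for all }p,p'\in\Sigma^*\text{ and all }w\text{ of length }\tbinom d2. \tag{6}$$

**Proof 5**
Under Equation 6, the ratio $Z_{xa}/Z_x$ depends only on $a$ and the last $\binom d2$ words of $x$ (or all of $x$, if it is shorter). A deterministic automaton then computes $Z$.

Conversely, suppose an unambiguous automaton computes $Z$. Fix $p$, $p'$, and a nonempty $w$, and let $z_k=Z_{pw^kp'}$. This is a linear recurrence sequence with values in a finitely generated multiplicative group. By a theorem of Pólya, Benzaghou, and Bézivin, such a sequence is eventually geometric on each residue class of some modulus (see Bell and Smertnig 2021, Theorem 1.1).

Let $\rho$ be the Perron eigenvalue of $M_w$. The Perron–Frobenius theorem gives $z_k/\rho^k\to A(p)B(p')$ for positive functions $A$ and $B$. A geometric sequence with a positive limit is constant, so $z_k=\rho^kA(p)B(p')$ for all large $k$.

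Take a real automaton $(u',M',v')$ for $Z$ with the fewest states, say $d'\le d$. If $d'=1$, Equation 6 is immediate. Otherwise, minimality implies that finitely many vectors $u'M'_p$ span the row space and finitely many vectors $M'_{p'}v'$ span the column space. Hence $(M'_w)^k$ has rank one for large $k$, and the exterior square $\wedge^2M'_w$ is nilpotent.

This holds for every nonempty $w$. By Levitzki's theorem, a semigroup of nilpotent matrices is strictly upper triangular in a common basis (see Radjavi and Rosenthal 2000, Chapter 2). These matrices have dimension at most $\binom d2$, so $\wedge^2M'_w=0$ whenever $|w|=\binom d2$. Then $M'_w$ has rank at most one, which gives Equation 6. ■

For $d\ge2$, almost every choice of positive weights violates Equation 6. The equation is polynomial in the weights, so one violation is enough to show this. Take $u=(1,0)$, $v=(1,2)^\top$, and every $M_a=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $Z_x=(3^{|x|+1}-1)/2$, which is strictly log-concave in $|x|$. For larger $d$, split state 2 into copies that share its incoming weights.

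## 4. Self-Normalized CFGs

An unambiguous CFG with unit weights is self-normalized. One might expect every self-normalized WCFG to arise from an unambiguous grammar by adding local random choices. We will refute this with a language that has a self-normalized grammar and no unambiguous one.

A *linear set* has the form $c+\mathbb Np_1+\dots+\mathbb Np_m$, where $c$ and the *periods* $p_j$ belong to $\mathbb N^k$. The periods are *stratified* if each has at most two nonzero coordinates and no two have crossing supports $\{i_1,i_3\}$ and $\{i_2,i_4\}$ with $i_1<i_2<i_3<i_4$.

We use the following theorem of Ginsburg and Ullian (1966). For distinct letters $a_1,\dots,a_k$ and $E\subseteq\mathbb N^k$, the language $\{a_1^{z_1}\cdots a_k^{z_k}:z\in E\}$ has an unambiguous CFG if and only if $E$ is a finite disjoint union of linear sets, each with stratified and linearly independent periods.

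We first solve a finite covering problem, and then embed it in such a language.

### 4.1 A set that can be covered twice but not once

A *pattern* is a string of length four over $\{0,1,\star\}$. A *box* is a product of four nonempty subsets of $\{0,1,\star\}$, none of which equals $\{\star\}$. A box is *elementary* if each factor is one of

$$\{0\},\quad\{1\},\quad\{0,\star\},\quad\{1,\star\}. \tag{7}$$

Every box is a disjoint union of elementary boxes. An elementary box contains exactly one pattern without stars.

Let $W$ consist of the 16 starless patterns and the following 20, where $a,b,c$ range over $\{0,1\}$:

$${\star}{\star}b0,\qquad 0{\star}b0,\qquad {\star}a{\star}0,\qquad 1a{\star}0,\qquad {\star}ab0, \tag{8}$$

$$c00{\star},\qquad c0{\star}1,\qquad c{\star}11,\qquad c11{\star}. \tag{9}$$

A pattern with one star can be read as an edge joining two starless patterns. For each $c$, the four patterns in (9) are the edges of the path

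$$c000,\quad c001,\quad c011,\quad c111,\quad c110.$$

**Lemma 2**
Some list of elementary boxes contained in $W$ covers each pattern of $W$ exactly twice. However, $W$ is not a disjoint union of boxes.

**Proof 6**
For $a,b\in\{0,1\}$, define the elementary boxes

$$X_{ab}=\{0ab0,\ {\star}ab0,\ 0{\star}b0,\ {\star}{\star}b0\},\qquad Y_{ab}=\{1ab0,\ {\star}ab0,\ 1a{\star}0,\ {\star}a{\star}0\}.$$

These eight boxes cover each pattern in (8) twice, and each starless pattern ending in 0 once. For each edge in (9), add the two boxes that consist of the edge and one of its endpoints. Every starred pattern of $W$ is now covered twice, and every starless pattern at most twice. Singleton boxes, repeated if necessary, complete the list.

Suppose now that $W$ is a disjoint union of boxes, which we may take to be elementary. The set $W$ contains no pattern with three or more stars, and none of the form $1{\star}b0$ or $0a{\star}0$. So the only elementary boxes in $W$ that contain a two-star pattern are the $X_{ab}$ and $Y_{ab}$. The partition must therefore use one $X_{ab}$ for each $b$ and one $Y_{ab}$ for each $a$.

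Since $X_{ab}$ and $Y_{ab}$ share the pattern ${\star}ab0$, these four boxes have four different subscripts. There are two possibilities:

$$X_{00},\ X_{11},\ Y_{01},\ Y_{10}\qquad\text{or}\qquad X_{10},\ X_{01},\ Y_{00},\ Y_{11}.$$

The first covers $0000$ and $0110$, and the second covers $1000$ and $1110$. In either case both ends of one path are used up. Each of that path's four edges needs its own box, containing one of its endpoints, but only three vertices remain. ■

### 4.2 Encoding a symbol with six letters

We now assign types to vectors in $\mathbb N^6$. Unambiguous grammars will be able to describe each set of types in (7), but not the type $\star$ alone. Let $e_1,\dots,e_6$ be the unit vectors, and define $r_i\in\mathbb N^6$ and $g_i\in\mathbb R^2$ as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $r_i$ | $e_1+e_2$ | $e_3+e_4$ | $e_1+3e_6$ | $e_4+e_5$ | $e_2+e_3$ | $e_1+e_3$ | $e_4+e_6$ | $e_5+e_6$ |
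| $g_i$ | $(1,0)$ | $(1,1)$ | $(-1,1)$ | $(-2,1)$ | $(-1,0)$ | $(0,-1)$ | $(1,-2)$ | $(2,-1)$ |

The $r_i$ are stratified and have distinct supports. The $g_i$ are listed in counterclockwise order. The vectors $r_1,r_5,r_6,r_4,r_7,r_8$ form a basis of $\mathbb R^6$, and checking each coordinate shows that

$$\sum_{i=1}^8(g_i\cdot\eta)\,r_i=0\qquad\text{for all }\eta\in\mathbb R^2.$$

These are therefore all the linear relations among the $r_i$. In particular, omitting $r_i$ and $r_j$ leaves a basis exactly when $g_i$ and $g_j$ are linearly independent. In that case, let $K_{ij}$ be the set of strictly positive combinations of the six remaining vectors. Let the *arc* of $K_{ij}$ be the set of strictly positive combinations of $g_i$ and $g_j$.

Let $K$ be the set of nonnegative combinations of all eight $r_i$. Call $z\in\mathbb R^6$ *generic* if it lies in no subspace spanned by five of the $r_i$.

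Take a generic $z=\sum_i\lambda_ir_i$ in $K$. Its nonnegative representations correspond to the points of

$$\Pi(z)=\{\eta\in\mathbb R^2:\lambda_i+g_i\cdot\eta\ge0\text{ for all }i\}.$$

This set is nonempty and bounded. By genericity, exactly two constraints are tight at each corner. So $\Pi(z)$ is a two-dimensional polygon whose inward normals are among the $g_i$. Moreover, $z\in K_{ij}$ exactly when sides $i$ and $j$ meet at a corner.

The arcs belonging to the corners of a polygon are disjoint, and they cover every direction except the normals of its sides. Consequently:

> (†) If $h\in\mathbb R^2$ is parallel to no $g_i$, then each generic point of $K$ lies in exactly one of the cones $K_{ij}$ whose arc contains $h$.

The arcs of $K_{14}$, $K_{37}$, and $K_{62}$ overlap in pairs. The overlaps lie between $g_3$ and $g_4$, between $g_6$ and $g_7$, and between $g_1$ and $g_2$. By (†), no generic point lies in two of these cones. We can therefore define the *type* of a generic $z$ as

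$$\operatorname{type}(z)=\begin{cases}0&\text{if }z\in K_{14},\\ 1&\text{if }z\in K_{37},\\ \bot&\text{if }z\in K_{62}\text{ or }z\notin K,\\ \star&\text{otherwise.}\end{cases}$$

To extend the definition to all $z$, fix a generic vector $\xi$ and give $z$ the type of $z+\varepsilon\xi$ for small $\varepsilon>0$. This is well defined, because the line $z+\varepsilon\xi$ meets each of the finitely many excluded subspaces at most once. Every vector whose type is not $\bot$ lies in the closed cone $K$.

**Lemma 3**
(a) For each set $B$ in (7), the vectors in $\mathbb N^6$ with type in $B$ form a finite disjoint union of linear sets, each having six independent $r_i$ as its periods.

(b) There are generic integer vectors $z_0,z_1,z_\bot,z_\star$, of the indicated types, such that every $K_{ij}$ containing $z_\star$ also contains one of the other three.

**Proof 7**
For (a), types $0$ and $1$ each correspond to one cone. Apply (†) with $h$ between $g_6$ and $g_7$. The resulting partition includes $K_{37}$ and $K_{62}$, so its other cones partition the generic points of type $0$ or $\star$. Taking $h$ between $g_1$ and $g_2$ and removing $K_{14}$ and $K_{62}$ does the same for types $1$ and $\star$.

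It remains to describe the integer vectors $z$ with $z+\varepsilon\xi\in K_{ij}$ for small $\varepsilon$. In the basis that generates $K_{ij}$, each coordinate of $z$ must be nonnegative or strictly positive, according to the sign of that coordinate of $\xi$. Each such $z$ is uniquely the sum of a nonnegative integer combination of the basis and an integer point of a fixed half-open parallelepiped. The parallelepiped contains finitely many integer points, all in $\mathbb N^6$. This proves (a).

For (b), observe that

$$g_1+g_3+g_6\;=\;2g_1+g_4+g_6\;=\;g_1+2g_3+g_7\;=\;g_2+g_3+2g_6\;=\;0.$$

For each of these four triples of indices, set $\lambda_i=1$ on the triple and make the other $\lambda_i$ large. Then $\Pi$ is a triangle with exactly those three sides. A small perturbation followed by scaling makes $\sum_i\lambda_ir_i$ generic and integral. This gives

$$z_\star:\{1,3,6\},\qquad z_0:\{1,4,6\},\qquad z_1:\{1,3,7\},\qquad z_\bot:\{2,3,6\}.$$

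Any two sides of a triangle meet at a corner, so the types are as indicated. The cones containing $z_\star$ are $K_{61}$, $K_{13}$, and $K_{36}$. They contain $z_0$, $z_1$, and $z_\bot$, respectively. ■

### 4.3 The language

Divide each $z\in\mathbb N^{24}$ into four consecutive blocks of six coordinates. Let $E$ be the set of vectors whose four block types spell a pattern in $W$, and let

$$L=\{a_1^{z_1}\cdots a_{24}^{z_{24}}:z\in E\}.$$

**Theorem 3**
The language $L$ has a CFG in which every sentence has exactly two parse trees, and hence has a self-normalized WCFG. It has no unambiguous CFG.

**Proof 8**
Consider an elementary box. By Lemma 3(a), the vectors whose types spell a pattern in that box form a finite disjoint union of linear sets with stratified, independent periods. By the Ginsburg–Ullian theorem, the corresponding language has an unambiguous grammar.

Take one such grammar for each entry in the list of Lemma 2, using disjoint sets of nonterminals. Add a new start symbol that rewrites to each of their start symbols. Every sentence of $L$ now has exactly two trees, and other strings have none. Giving the new rules weight $1/2$ and all other rules weight $1$ makes the grammar self-normalized.

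Suppose $L$ had an unambiguous grammar. Then $E$ is a finite disjoint union of linear sets with stratified, independent periods. We will turn these linear sets into a partition of $W$ into boxes.

Since $E$ is contained in the closed cone $K^4$, every period lies in $K^4$. A nonzero vector in $K$ has at least two nonzero coordinates, and has exactly two only if it is a multiple of some $r_i$. So every period is supported in one block, where it is a positive multiple of some $r_i$.

For $\omega\in\{0,1,\star,\bot\}^4$, let $z_\omega$ be the concatenation of the corresponding four vectors from Lemma 3(b). For every positive integer $m$, we have $mz_\omega\in E$ if and only if $\omega\in W$. Choose $m$ sufficiently large and divisible for the following argument to apply to all of the finitely many linear sets and all $\omega$.

Consider one linear set, with offset $c$. If some block has fewer than six periods, genericity implies that $z_\omega$ is outside the span of the periods. For large $m$, this linear set contains no $mz_\omega$.

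Otherwise the periods generate a lattice $\Lambda$ of finite index in $\mathbb Z^{24}$, and divisibility of $m$ gives $mz_\omega\in\Lambda$. In the basis of periods, no coordinate of $z_\omega$ is zero. For large $m$, the linear set therefore contains $mz_\omega$ exactly when both of the following hold:

- $c\in\Lambda$;
- each block of $z_\omega$ lies in the cone $K_{ij}$ generated by that block's periods.

The first condition does not involve $\omega$, and the second treats the four blocks separately. So the strings $\omega$ captured by this linear set form a product of four subsets of $\{0,1,\star,\bot\}$.

If the product is nonempty, no factor contains $\bot$, because the product lies in $W$. By Lemma 3(b), no factor equals $\{\star\}$. The product is thus a box. As the linear sets partition $E$, these boxes partition $W$, contradicting Lemma 2. ■

To compare this with Theorem 1, define a *pipeline* to be a stack of MEMMs followed by an unambiguous CFG over word–label pairs. The stack makes the random decisions, and a chart parser then finds the unique tree consistent with them. A pipeline *parses* a language if it finds a tree with probability one on sentences of the language, and with probability zero on other strings.

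By Theorem 1, every self-normalized tagger is a pipeline whose grammar is right-linear. For WCFGs, a pipeline may be unable even to parse the right language.

**Corollary 3**
There is a self-normalized WCFG whose language no pipeline parses.

**Proof 9**
Suppose a pipeline parses $L$. In every conditional distribution of every layer, fix one outcome of positive probability. The resulting deterministic stack gives each string a labeling that had positive probability before, so the new pipeline still parses $L$.

Lemma 1 turns this stack into an automaton over word–label pairs with exactly one accepting path for each string of words. Intersect it with the pipeline's grammar by the usual product construction, and erase the labels from the terminals. A derivation of $x$ in the result is determined by the unique path for $x$ and a tree for its labeling. This is an unambiguous grammar for $L$, contradicting Theorem 3. ■

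## 5. Practical Implications

For finite-state tagging, exact self-normalization and local normalization in two passes define the same distributions. A third pass may save states, but it adds no distributions. Randomness in the backward pass does add distributions that deterministic finite-state lookahead cannot supply.

Stacking nevertheless does not close the gap between MEMMs and CRFs. Almost every CRF with positive weights and at least two labels lies outside the reach of every stack. For such a CRF, no finite number of extra hidden states can remove the division by $Z_x$. These statements concern exact distributions at all sentence lengths; they do not rule out good approximations or agreement on the best labeling.

For parsing, the constraint $Z_x=1$ is strictly weaker than unambiguity, even as a constraint on the language.

## 6. Related Work

The limits of local normalization in one pass are known as label bias (Lafferty, McCallum, and Pereira 2001). Smith and Johnson (2007) proved that finite lookahead does not remove them, and Andor et al. (2016) gave a version for neural transition systems. Theorem 2 replaces these separating examples with a characterization, for a finite-state class that allows unbounded lookahead and any number of passes. Azeraf, Monfrini, and Pieczynski (2021) and Agarwal and Thakkar (2026) convert weighted models into generative ones, which normalizes over sentences as well as labelings.

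Feeding one sequence model's output to another was studied as a learning method by Cohen and Carvalho (2005). Eisner (2002) works with transducers that compute conditional probabilities. The term "self-normalized" comes from work on log-linear models; see Andreas et al. (2015).

The closest precedent for Theorem 1 is the theorem of Elgot and Mezei (1965), which factors a single-valued transduction into two deterministic passes in opposite directions. Its letter-to-letter case follows from Theorem 1 by starting with an unambiguous transducer and fixing the random choices. Invariant polyhedral sets are a standard tool for constructing hidden Markov realizations (Heller 1965), and Equation 3 is the usual reweighting by backward vectors. The hard algebraic step in Theorem 2 is due to Bell and Smertnig (2021).

The closest precedent for Theorem 3 that we know of needs negative weights. Hibbard and Ullian (1966) found an unambiguous language whose complement is not context-free. By subtraction, a signed grammar (Eğecioğlu and Nagy 2023) can therefore have total score one on exactly the strings of a language with no unambiguous grammar. We know of no earlier example with positive weights.

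The geometry in Section 4.2 is Gale duality. Removing three cones to leave a region that cannot be triangulated follows Schönhardt (1928), and Ruppert and Seidel (1992) used such regions to encode Boolean constraints. De Loera et al. (1996) exhibited half-integral covers by simplices that are not averages of triangulations. Our construction needs a region that has such a cover and no dissection at all, built only from the periods available to a CFG.

## 7. Conclusion

For finite-state taggers, scores that sum to one on every sentence can always be produced by local random decisions, and two passes suffice. An HMM's conditional distribution can be produced this way exactly when its sentence probabilities have an unambiguous weighted automaton. For context-free grammars the correspondence fails: a grammar can give every sentence two trees of probability one half, although no grammar for the same language gives every sentence one tree.
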